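# The optimal number of splits for variance estimation in the monotone partially linear Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Liu and Qin (2024) estimate the asymptotic variance of the shape-restricted maximum partial likelihood estimator (SMPLE) from its spread over $k=n^{\tilde\alpha}$ subsamples. That spread measures the variance at a finite sample size. We ask how far this variance is from the information bound. For a Cox model with one linear and one monotone effect, we show that the relative difference at sample size $n$ is $O(n^{-2/3+\epsilon})$, and that the exponent $2/3$ is sharp. For this model and squared error loss, this settles the choice of $\tilde\alpha$, which those authors left open. The optimal value is $4/7$, and it decreases to $2/5$ as the splitting is repeated more often. Dividing by $k-1$ instead of $k$ allows repeated splitting to reach the rate $n^{-1/2+\epsilon}$.

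## 1 Introduction

The effect of age, dose or tumour burden on a hazard is often known to be monotone, although its form is unknown. Maximizing the partial likelihood under this restriction requires no bandwidth or knots (Chung et al., 2018; Qin et al., 2021; Deng et al., 2023). We consider the model
$$\lambda_T(t\mid x,z)=\lambda_0(t)\exp\{\beta_0x+g_0(z)\},\qquad g_0\text{ increasing},\tag{1}$$
with scalar covariates $X$ and $Z$.

Lang, Liu and Qin (2024) study an additive version of (1) and give conditions under which the SMPLE of $\beta_0$ is efficient. Its asymptotic variance $\sigma^2$ is defined through an integral equation. They therefore estimate it by refitting the model on $k=n^{\tilde\alpha}$ disjoint subsamples, possibly averaging over several splits. They use $\tilde\alpha=0.3$ or $0.35$, and ask whether an optimal value exists.

With subsamples of size $m$, this method targets $\sigma_m^2=m\operatorname{Var}(\hat\beta_m)$. So a prior question has to be answered: *how fast does the exact variance of the SMPLE approach the information bound?*

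For smooth statistics the error is typically of order $1/m$. This leads to blocks of size $n^{1/3}$, as in Carlstein (1986), or $\tilde\alpha=2/3$. Linton (1995) obtained second-order variances for kernel estimators in partially linear regression, where the nuisance estimator is linear in the responses. For likelihood estimators whose nuisance part converges at rate $m^{-1/3}$, general theory gives a standardized remainder of order $m^{-1/6}$ (Cheng and Kosorok, 2008). Even with moment bounds, that yields only $\sigma_m^2-\sigma^2=O(m^{-1/6})$.

Related variance estimators are studied by Shao and Wu (1989), by Banerjee, Durot and Sen (2019) for isotonic regression at a point, and by Li, Ertefaie and van der Laan (2026). We know of no sharp rate for the variance of a shape-restricted semiparametric estimator. The obstacle is the covariance between the linear term and the remainder, which is usually assumed negligible (see, for example, Li and Wu, 2026).

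We make two contributions. First, we prove that $\sigma_m^2-\sigma^2=O(m^{-2/3+\epsilon})$ and that the exponent cannot be improved. Second, we find the optimal $\tilde\alpha$ for every polynomial number of repetitions, and show that a change of divisor gives nearly the parametric rate.

Section 2 defines the estimator. Section 3 treats its variance, Section 4 treats data splitting, and Section 5 states the limits of the results. Proofs are in the supplementary material.

## 2 Methodology

### 2.1 Data and model assumptions

We observe $n$ independent copies of $O=(Y,\Delta,X,Z)$, where $Y=\min(T,C)$, $\Delta=1(T\le C)$ and $Z\in[0,1]$. The survival time $T$ follows (1), with cumulative baseline hazard $\Lambda_0$. The censoring time satisfies $C\le\tau$ and is independent of $T$ given $(X,Z)$.

### 2.2 SMPLE and the information bound

The log partial likelihood is
$$L_n(\beta,g)=\frac1n\sum_i\Delta_i\Big\{\beta X_i+g(Z_i)-\log\sum_{j:Y_j\ge Y_i}e^{\beta X_j+g(Z_j)}\Big\}.$$
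Fix $M_0>|\beta_0|$. The SMPLE $\hat\beta=\hat\beta_n$ is the smallest maximizer over $[-M_0,M_0]$ of $\sup_gL_n(\beta,g)$, where $g$ ranges over all nondecreasing functions. No bound is imposed on $g$. The bound on $\beta$ serves only to make moments finite: removing it changes $\hat\beta$ with probability smaller than any power of $1/n$ (Lemma S2).

Write $\mathbb E_1$ for expectation given $\Delta=1$. Let $(a,h)$ minimize $\mathbb E_1\{X-a(Y)-h(Z)\}^2$, and put $\tilde X(t)=X-a(t)-h(Z)$ and $R_0=\beta_0X+g_0(Z)$. The efficient score and the information bound (Huang, 1999) are given by
$$\ell^\star=\Delta\tilde X(Y)-A,\qquad A=e^{R_0}\int_0^Y\tilde X\,d\Lambda_0,\qquad I=\mathbb E\ell^{\star2},\qquad\sigma^2=1/I.$$

## 3 Rate of convergence of the variance

**Assumption 1.** The hazard $\lambda_0$ is continuous and positive on $[0,\tau]$, and $g_0\in C^2[0,1]$ with $g_0'>0$.

**Assumption 2.** The pair $(X,Z)$ has a density $f$ with respect to $\nu(dx)\,dz$, where $\nu$ is a nondegenerate probability measure with bounded support. Given $(X,Z)$, the law of $C$ consists of a density on $[0,\tau)$ and an atom at $\tau$. These two densities and the mass of the atom are bounded and uniformly Lipschitz in $z$. Both $f$ and the mass of the atom are bounded away from zero.

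Binary treatments, dependence between $X$ and $Z$, and covariate-dependent censoring are all allowed.

**Theorem 1.** *Under Assumptions 1–2, for every $\epsilon>0$,*
$$n\operatorname{Var}(\hat\beta_n)=\sigma^2+O(n^{-2/3+\epsilon}).$$

The proof expands $\hat\beta$ up to an error of mean size about $n^{-7/6}$. The leading nonlinear term is a sum of local functionals of an isotonic regression. In their Brownian approximation these functionals are even under reflection of the $z$-axis, while the score is odd. The leading covariance therefore vanishes.

**Theorem 2.** *There are a constant $c>0$ and a family $\{P_\beta:|\beta|\le\beta_1\}$ satisfying Assumptions 1–2 such that, for all large $n$,*
$$\sup_\beta\{n\operatorname{Var}_\beta(\hat\beta_n)-\sigma^2(P_\beta)\}>cn^{-2/3}.$$
*For some fixed member $P^*$ of the family, the excess is larger than $cn^{-2/3}$ for infinitely many $n$.*

## 4 Data-splitting variance estimation

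Let $0<\tilde\alpha<1$, $k=\lfloor n^{\tilde\alpha}\rfloor$ and $m=\lfloor n^{1-\tilde\alpha}\rfloor$. Draw $k$ disjoint subsamples of size $m$ at random, and compute their SMPLEs $\hat\beta^{(i)}$, with average $\bar\beta$. The estimator $\hat\sigma^2$ of Lang, Liu and Qin is
$$\frac mk\sum_{i=1}^k(\hat\beta^{(i)}-\bar\beta)^2,$$
averaged over $R$ independent splits. We take $R\asymp n^r$ with $r\ge0$, and define
$$q(\tilde\alpha,r)=\min\Big\{\tilde\alpha,\ \frac{\tilde\alpha+r}2,\ \frac{2(1-\tilde\alpha)}3\Big\}.$$
The three entries come from the divisor $k$, the number $kR$ of fits, and Theorem 1.

**Theorem 3.** *Under Assumptions 1–2, for every $\epsilon>0$,*
$$\{\mathbb E(\hat\sigma^2-\sigma^2)^2\}^{1/2}=O(n^{-q(\tilde\alpha,r)+\epsilon}).$$
*Under $P^*$, the left side exceeds $cn^{-q(\tilde\alpha,r)}$ for infinitely many $n$, except possibly when $\tilde\alpha=2/5<r$. Hence the best guaranteed exponent is attained only at*
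$$\tilde\alpha=\max\Big\{\frac{4-3r}7,\ \frac25\Big\}.$$

| Repetitions | Optimal $\tilde\alpha$ | Guaranteed error, up to $n^\epsilon$ |
|---|---|---|
| bounded | $4/7$ | $n^{-2/7}$ |
| $n^r$, $0<r<2/5$ | $(4-3r)/7$ | $n^{-2(1+r)/7}$ |
| $n^r$, $r\ge2/5$ | $2/5$ | $n^{-2/5}$ |

For comparison, $\tilde\alpha=0.3$ with boundedly many repetitions gives an error of exact order $n^{-0.15}$.

The choice between the divisors $k$ and $k-1$ is immaterial for a single split. It matters under repetition.

**Theorem 4.** *Let $\check\sigma^2=k\hat\sigma^2/(k-1)$. Under Assumptions 1–2, for every $\epsilon>0$,*
$$\mathbb E(\check\sigma^2-\sigma^2)^2=O\Big\{\frac1{kR}+n^\epsilon\big(m^{-4/3}+n^{-1}+k^{-2}m^{-2/3}\big)\Big\}.$$
*In particular, $\tilde\alpha=1/4$ and $r\ge3/4$ give root mean squared error $O(n^{-1/2+\epsilon})$.*

Thus refitting alone estimates the information bound at nearly the parametric rate, with no estimate of $a$ or $h$.

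## 5 Concluding remarks

The results concern one strictly monotone component. We have not proved them for several components or for convex ones. We identify exponents but not constants. Constants matter in small samples: at $n=600$, the choice $\tilde\alpha=4/7$ leaves only 15 observations per subsample. Finally, our criterion is the accuracy of the variance estimate, and coverage accuracy may favour a different $\tilde\alpha$.

## Supplementary material

### S1 Notation and empirical processes

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-j})$ for every $j$. We write $\xi\prec u$, or $\xi=O_\prec(u)$, if for every $\epsilon>0$ we have $|\xi|\le n^\epsilon u$ w.o.p., simultaneously over all free indices. For bounded variables and polynomial rates, such bounds pass to moments. The constants $c,C$ depend only on the distribution and $M_0$.

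Let $\mathbb P_n$ and $P$ be the empirical and true laws. Put
$$\rho_0=e^{g_0},\quad V_0=\Lambda_0(Y)e^{\beta_0X},\quad\mu=\rho_0V_0,\quad M=\Delta-\mu,$$
$$N_n(t)=\mathbb P_n\Delta1(Y\le t),\quad S_n(t)=\mathbb P_n1(Y\ge t)e^{R_0},\quad S=\mathbb ES_n.$$
Let $f_Z$ be the density of $Z$, and let $w=f_Z\,\mathbb E(\Delta\mid Z)$. The variables $M,A,\ell^\star$ are bounded and centred given $Z$. Also $P(AX)=I$ and $\mathbb E(M^2\mid Z)=\mathbb E(\mu\mid Z)=w/f_Z\ge c$. Subjects with $Y=\tau$ are called *survivors*.

The Markov operator $\mathcal T\psi=\mathbb E_1[\mathbb E_1\{\psi(Z)\mid Y\}\mid Z]$ has a kernel that is bounded below and Lipschitz in $z$. It therefore contracts oscillation, and $1-\mathcal T$ is boundedly invertible on Lipschitz functions with $\mathbb E_1\psi=0$. The normal equations then show that $h$ is Lipschitz. So is $a(t)=P\{1(Y\ge t)e^{R_0}(X-h)\}/S(t)$.

Let $\|\cdot\|_{BV}$ be the supremum norm plus total variation. Let $\mathcal D$ be the class of functions on $[0,\tau]$ with $D(0)=0$ and $|D(y)-D(y')|\le(|y-y'|/n)^{1/2}+1/n$.

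**Lemma S1.** *Fix a bounded function $W(O)$. Uniformly over $\varphi=\varphi_1(Y)\varphi_2(X)\varphi_3(Z)$ with $\|\varphi_j\|_{BV}\le1$, and over $D\in\mathcal D$,*
$$(\mathbb P_n-P)W\varphi\prec(P|\varphi|/n)^{1/2}+1/n,\tag{2}$$
$$(\mathbb P_n-P)WD(Y)\varphi_3(Z)\prec n^{-1/2}\{(\|\varphi_3\|_1/n)^{1/2}+1/n\}.\tag{3}$$

*Proof.* For indicators of boxes, (2) follows from Bernstein's inequality and polynomially many brackets of probability $O(1/n)$. By the layer-cake formula, the positive and negative parts of $\varphi_j$ are mixtures of indicators of intervals, with bounded total weight. Cauchy–Schwarz over the mixture gives (2).

For the same reason it suffices to prove (3) for $\varphi_3=1_J$, with $J$ an interval. Put $N=\max(n|J|,1)$. The event $Y=\tau$ is covered by (2). On $[0,\tau)$, expand $D$ in dyadic step functions down to mesh of order $1/N$. Level $l$ has $2^l$ terms, with coefficients $O\{(n2^l)^{-1/2}\}$ and deviations $O_\prec\{n^{-1}(N2^{-l})^{1/2}\}$. Each level thus contributes $O_\prec(n^{-3/2}N^{1/2})$. The remainder is bounded by $C(nN)^{-1/2}$, so it contributes the same order. ∎

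### S2 The likelihood equations

The supremum over $g$ need not be attained, so we pass to a limit. For fixed data, maximize
$$L_n(\beta,g)-(\beta-\hat\beta)^2-\{g(1)-g(0)\}/l$$
over $|\beta|\le M_0$ and nondecreasing right-continuous step functions with jumps at the $Z_i$. Shift $g$ so that the Breslow estimator $\Lambda$ satisfies $\Lambda(\tau)=\Lambda_0(\tau)$. At each failure time $t$, the weights $\pi_i(t)=1(Y_i\ge t)e^{\beta X_i+g(Z_i)}\Lambda\{t\}$ sum to one.

Let $l\to\infty$ along a subsequence. Then $\beta\to\hat\beta$, and $\pi_i,\Lambda,e^g$ have limits $\pi_i,\hat\Lambda,\hat\rho$, where $0\le\hat\rho\le\infty$. Put $\hat V=\hat\Lambda(Y)e^{\hat\beta X}$ and $\hat\mu_i=\sum_t\pi_i(t)$, so that $\hat\mu=\hat\rho\hat V$ wherever $\hat\rho<\infty$. Write $b=\hat\beta-\beta_0$, $U(\psi)=\mathbb P_n(\Delta-\hat\mu)\psi$ and $F(s)=U\{1(Z<s)\}$. The first-order conditions become
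$$U(1)=0,\qquad F\ge0,\qquad F=0\text{ at the jumps of }\hat\rho,\qquad b\,U(X)\ge0,\tag{4}$$
with $U(X)=0$ if $|\hat\beta|<M_0$.

Take a large constant $L$, with $1/L<\rho_0<L$. By (4), on each of the sets $\{\hat\rho\ge L\}$ and $\{\hat\rho\le1/L\}$ the sum of the $\hat\mu_i$ equals the number of failures. Survivors in the first set have $\hat\mu\ge cL$, and all subjects in the second have $\hat\mu\le C/L$. W.o.p., every run of $\log^2n$ or more consecutive $Z_i$ contains a fixed fraction of survivors and of failures. Hence both sets contain fewer than $\log^2n$ observations.

Let $\bar\rho$ be $\hat\rho$ clipped to $[1/L,L]$, and put
$$\phi=\bar\rho/\rho_0-1,\quad e^\gamma=e^{bX}(1+\phi),\quad D=\hat\Lambda-\Lambda_0,\quad\hat S(t)=\mathbb P_n1(Y\ge t)e^{R_0+\gamma}.$$
Clipping changes the weights $\pi_i(t)$ by $O_\prec(1)$ in total, and $\hat S\ge c$ w.o.p. Consequently
$$d\hat\Lambda=dN_n/\hat S\quad\text{up to total variation }O_\prec(1/n).\tag{5}$$

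### S3 First-order expansions

Call a statistic *linear* if it equals $\mathbb P_n\psi+O_\prec(n^{-2/3})$ for a nonrandom, bounded, centred $\psi$. For families of statistics, the bounds are to be uniform.

**Lemma S2.** *We have $\|\phi\|_2\prec n^{-1/3}$. The statistics $b$, $D(y)$, $\hat S(y)-S_n(y)$ and $\int\psi\phi$, for $\psi$ of bounded Lipschitz norm, are linear. For every $\epsilon>0$, $n^{-\epsilon}D\in\mathcal D$ w.o.p.*

*Proof.* Let $\gamma^c$ be $\gamma$ minus its sample mean over the survivors. Let $\mathcal L(s)$ be the log partial likelihood at the risk score $R_0+s\gamma$. By (4) and (5),
$$\mathcal L'(1)\ge\int Fg_0'-O_\prec(1/n).$$
The Breslow estimator at the true parameter is uniformly within $O_\prec(n^{-1/2})$ of $\Lambda_0$. So (2) gives $\mathcal L'(0)\prec(\|\gamma^c\|_2/n)^{1/2}+1/n$. Each survivor has weight at least $c/n$ in every risk set. Thus, for $0\le s\le1$,
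$$-\mathcal L''(s)\ge c\,\mathbb P_n1(Y=\tau)(\gamma^c)^2\ge c\|\gamma^c\|_2^2-O_\prec(1/n).$$
Together these bounds give $\|\gamma^c\|_2\prec n^{-1/3}$ and $\int F\prec n^{-2/3}$. Equation (5) and $D(\tau)=0$ bound the subtracted mean at the rate $n^{-1/3}$. By Assumption 2,
$$|b|+\|\phi\|_2+\|D\|_\infty\prec n^{-1/3}.$$
This applies to every maximizer $\hat\beta$. So $U(X)=0$ w.o.p., and by concavity the bound $M_0$ can be removed on that event.

Let $u=u_0(t)+u_1x+u_2(z)$, with $\|u_0\|_{BV}$, $|u_1|$ and the Lipschitz norm of $u_2$ bounded. We have $\sum_i\pi_i(t)=1$, $U(X)=0$ and $U(u_2)=-\int Fu_2'$. Therefore
$$\mathbb P_n\Big\{\Delta u-e^{R_0+\gamma}\int_0^Yu\,d\hat\Lambda\Big\}\prec n^{-2/3}.$$
Expand around the true parameter. Products of two errors are $O_\prec(n^{-2/3})$. By (2), so are the centred empirical terms containing one error. It follows that
$$P\{\Delta u\,(bX+\phi)\}+\int\mathbb E_1(u\mid Y=t)S(t)\,dD(t)\quad\text{is linear.}$$
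We make three choices of $u$.

- With $u=\tilde X$, we find that $b$ is linear.
- With $u=u_2(z)-\mathbb E_1(u_2\mid Y=t)$ and $(1-\mathcal T)u_2=\psi$, we find that $\int\psi\phi w$ is linear whenever $\mathbb E_1\psi=0$.
- With $u=1(t\le y)/S(t)$, we then find that $D(y)+\Lambda_0(y)\mathbb E_1\phi$ is linear.

Taking $y=\tau$ shows that $\mathbb E_1\phi$ is linear. Hence so are $D(y)$ and all $\int\psi\phi$, and by (2) so is $\hat S-S_n$. In particular $\hat S-S\prec n^{-1/2}$. The last assertion now follows from (5) and (2). ∎

### S4 Stability of the isotonic fit

For positive weights $V$, let $\rho[V]$ be the weighted isotonic regression of $\Delta/V$ on $Z$, and let $\bar\rho[V]$ be its clipped version. We use three standard facts (Robertson, Wright and Dykstra, 1988; Groeneboom, 1985). The fit maximizes $\mathbb P_n(\Delta\log\rho-V\rho)$. On each level set, or *block*, $J$ it equals $\mathbb P_n\Delta1_J/\mathbb P_nV1_J$. It crosses the level $y$ at the minimizers of
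$$C_y(s)=\mathbb P_n(\Delta-yV)1(Z<s).$$
Let $z_y$ minimize $|\rho_0(z)-y|$, and let $d_y$ be the minimum value.

For a single Gaussian isotonic regression, an $n^{1/3}$ bound on the expected number of blocks is due to Meyer and Woodroofe (2000). We need a version that allows data-dependent weights.

**Lemma S3.** *Consider all positive $V$ with $\max_i|V_i-V_{0i}|\le n^{-1/3}$.*

*(i) For $1/L\le y\le L$, every minimizer $s$ of $C_y$ satisfies $|s-z_y|\prec n^{-1/3}$. If $V=V_0$, also $|s-z_y|\prec1/(nd_y^2)$.*

*(ii) The maximum $K$, over these $V$, of the number of jumps of $\bar\rho[V]$ satisfies $\mathbb EK\prec n^{1/3}$ and $K\prec n^{2/3}$.*

*Proof.* (i) Put $\delta=|s-z_y|$. Comparing $C_y(s)$ with $C_y(z_y)$ and using (2) gives
$$d_y\delta+\delta^2\prec(\delta/n)^{1/2}+1/n+n^{-1/3}\delta.$$
The last term is absent if $V=V_0$.

(ii) Order the observations by $Z$. Suppose the fit jumps across a level $y\in[1/L,L]$ between observations $i$ and $i+1$. Then the partial sums of $\Delta-yV$ are minimal at $i$. Put $N_i=\min(i,n-i,\lfloor n^{2/3}\rfloor)$. For $|l-i|\le N_i$,
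$$\Delta_l-yV_l=M_l+\{\rho_0(Z_i)-y\}V_{0l}+O_\prec(N_i^{-1/2}).$$
Summing over $N_i$ observations on each side gives $y-\rho_0(Z_i)\prec N_i^{-1/2}$; this is trivial if $N_i\le\log^2n$. Hence w.o.p., with $v=n^\epsilon N_i^{-1/2}$, every such $i$ satisfies
$$\sum_{l=i+1}^{i+j}M_l\ge-vj,\qquad\sum_{l=i-j+1}^iM_l\le vj\qquad(j\le N_i).\tag{6}$$
These two events do not involve $V$, and they are independent given the $Z_l$.

Each has conditional probability at most $Cv$. To see this, put $H=c/v$ with $c$ small; we may assume $H\ge1$. Stop the walk $W_j=\sum_{l=1}^jM_{i+l}+vj$ when it leaves $[0,H)$, or at time $N_i$. Before stopping, $W(H-W)$ has drift below a negative constant, and it never falls below $-CH$. So the stopping time has mean at most $CH$. The walk therefore runs to time $N_i$ with probability at most $CH/N_i\le Cv$. Its final value has mean at most $C$ and is at least $-C$, so it exits at the top with probability at most $C/H$.

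The expected number of indices satisfying (6) is thus at most $Cn^{2\epsilon}\sum_iN_i^{-1}\le Cn^{1/3+2\epsilon}$. For the last claim, group the indices in runs of length $2\lceil n^{2/3}\rceil$. Alternate runs are conditionally independent, and Bernstein's inequality applies. ∎

Call a statistic *quadratic* if it equals $n^{-3}\sum_{i,j,l}\chi(O_i,O_j,O_l)$, where $\chi$ is bounded and integrates to zero in each of its first two arguments. The symbol $Q$ denotes any such statistic. In a nonzero mixed moment, each centred index must coincide with another index. Counting indices gives
$$Q\prec1/n,\qquad\mathbb E(Q\,\mathbb P_n\ell^\star)=O(n^{-2}).\tag{7}$$
A product of two linear statistics, or an integral of such products, equals $Q+O_\prec(n^{-7/6})$.

Define
$$\Theta(V,\rho)=\mathbb P_nh(\Delta-V\rho)-\mathbb P_nA(\rho/\rho_0-1).$$

**Lemma S4.** $\Theta(\hat V,\bar\rho)=\Theta(V_0,\bar\rho[V_0])+Q+O_\prec(n^{-7/6}+Kn^{-3/2})$.

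*Proof.* Put $\dot V=\hat V-V_0$ and $V_\theta=V_0+\theta\dot V$ for $0\le\theta<1$. Then
$$\dot V=e^{\beta_0X}D(Y)+bXV_0+O_\prec(1/n).\tag{8}$$
Let $e(z)=P(\dot V\mid Z=z)/P(V_0\mid Z=z)$, with the estimates held fixed. Its Lipschitz norm is $O_\prec(n^{-1/2})$. For an interval $J$, put $\delta_J=|J|+1/n$. By (2), (3) and (8),
$$\mathbb P_n(\dot V-eV_\theta)1_J\prec n^{-1}\delta_J^{1/2}.\tag{9}$$

The fit $\bar\rho[V_\theta]$ is continuous and piecewise rational in $\theta$. On an unclipped block $J$ with value $\rho_J$, its derivative is $-\rho_Je_J$, where $e_J=\mathbb P_n\dot V1_J/\mathbb P_nV_\theta1_J$. This block contributes
$$\rho_J\{e_J\mathbb P_nA\rho_0^{-1}1_J-\mathbb P_nh(\dot V-e_JV_\theta)1_J\}\tag{10}$$
to the derivative of $\Theta(V_\theta,\bar\rho[V_\theta])$.

Lemma S3 gives $\delta_J\prec n^{-1/3}$. The block contains a failure and $\rho_J\le L$, so $\delta_J\prec\mathbb P_nV_\theta1_J$. By (9), therefore,
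$$\|(e_J-e)1_J\|_{BV}\prec n^{-1}\delta_J^{-1/2}.$$
By (2), replacing $e_J$ with $e(Z)$ in the first term of (10) costs $O_\prec(n^{-3/2})$. In the second term, the weights $(\dot V-e_JV_\theta)/n$ sum to zero over $J$, and their partial sums are $O_\prec(n^{-1}\delta_J^{1/2})$. Summation by parts bounds that term by $O_\prec(n^{-1}\delta_J^{3/2})=O_\prec(n^{-3/2})$.

As in S2, only $O_\prec(1)$ observations are clipped, and each contributes $O_\prec(n^{-3/2})$. The derivative is thus
$$\mathbb P_n\{Ae\,\bar\rho[V_\theta]/\rho_0\}+O_\prec\{(K+1)n^{-3/2}\}.$$
Lemma S3(i) gives $\|\bar\rho[V_\theta]-\rho_0\|_1\prec n^{-1/3}$. So by (2) the first term is $\mathbb P_nAe+O_\prec(n^{-7/6})$.

By (8), $e(z)=be_1(z)+\int D(y)e_2(y,z)\,dy$ for fixed bounded functions $e_1,e_2$, up to Lipschitz norm $O_\prec(1/n)$. Since $A$ is centred given $Z$, we get $\mathbb P_nAe=Q+O_\prec(n^{-7/6})$. Now integrate over $\theta$.

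It remains to identify the endpoint. As $\theta\uparrow1$, the fit tends to a maximizer of $\mathbb P_n(\Delta\log\rho-\hat V\rho)$ over nondecreasing $\rho$ with values in $[1/L,L]$. By (4), $\bar\rho$ is another maximizer. The two agree at failures by strict concavity, and hence wherever $\hat V>0$. If $\hat V_i=0$, then $\Lambda_0(Y_i)=|D(Y_i)|$, so $Y_i\prec1/n$ by Lemma S2. Such observations change $\Theta$ by $O_\prec(n^{-2})$. ∎

### S5 Expansion of the SMPLE

Let $\rho^\circ=\rho[V_0]$ and $\Xi=\Theta(V_0,\rho^\circ)$. Since $|A|\le CV_0$, the variable $\Xi$ is bounded.

**Lemma S5.** *We have $Ib=\mathbb P_n\ell^\star+\Xi+Q+\mathcal E$, where $\mathcal E$ is bounded, $\mathcal E\prec n^{-5/6}$ and $\mathbb E|\mathcal E|\prec n^{-7/6}$. In particular $\mathbb E\mathcal E^2\prec n^{-2}$.*

*Proof.* The likelihood equations give
$$\sum_i\Delta_i\{X_i-a(Y_i)\}=\sum_{i,t}\pi_i(t)\{X_i-a(t)\}.$$
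Let $n\mathcal B$ be the right side minus its clipped version, and put $A_D=e^{R_0}\int_0^Y\tilde X\,dD$. Substituting $X-a=\tilde X+h$ yields the exact identity
$$\mathbb P_n\ell^\star+\Theta(\hat V,\bar\rho)-\mathcal B=\mathbb P_nA(e^{bX}-1)(1+\phi)+\mathbb P_n(e^\gamma-1)A_D+\mathbb P_nA_D.\tag{11}$$
We treat the three terms on the right in turn.

The first is $b\,\mathbb P_nAX(1+\phi)+\frac12b^2P(AX^2)+O_\prec(n^{-4/3})$. Since $\mathbb P_nAX(1+\phi)-I$ is linear, it equals $Ib+Q+O_\prec(n^{-7/6})$.

For the second, integration by parts shows that $\int_0^ya\,dD$ has the same modulus bound as $D$. By (3), the term is $\int H\,dD+O_\prec(n^{-7/6})$, where
$$H(t)=P\{1(Y\ge t)e^{R_0}\tilde X(t)(bX+\phi)\}.$$
Since $D(0)=D(\tau)=0$, we have $\int H\,dD=-\int DH'\,dt$. By Assumption 2 and Lemma S2, $H'(t)$ is linear. So this term is $Q+O_\prec(n^{-7/6})$.

The third is $\int G_n\,dD$, where $G_n(t)=\mathbb P_n1(Y\ge t)e^{R_0}\tilde X(t)$ has mean zero. Let $d\bar M=dN_n-S_n\,d\Lambda_0$ be the counting process martingale. By (5), the term equals
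$$\int\frac{G_n}{S_n}\,d\bar M+\int G_n\Big(\frac1{\hat S}-\frac1{S_n}\Big)dN_n+O_\prec(n^{-3/2}).$$
Replacing $S_n$ with $S$ in the first integral changes a bounded predictable integrand by $O_\prec(1/n)$. By the Burkholder–Davis–Gundy inequality this costs $O_\prec(n^{-3/2})$, and the resulting integral is quadratic. The second integral is $Q+O_\prec(n^{-7/6})$, because $1/\hat S-1/S_n$ is linear.

It remains to compare $\mathcal B$ with $\mathcal B^\circ=\Theta(V_0,\bar\rho[V_0])-\Xi$, which is the same clipping term at $(\beta_0,\Lambda_0,\rho^\circ)$. Both are $O_\prec(1/n)$. The fitted values outside $[1/L,L]$ can be computed from the $\lceil\log^2n\rceil$ observations at each end, since the minimizers of the relevant $C_y$ lie there.

Outside an event of probability $O(n^{-1/6}\log^2n)$, all these observations have $Y\ge n^{-1/6}$. For them, $\hat V$ and $e^{\hat\beta X}\int_0^Y(X-a)\,d\hat\Lambda$ then differ from their true versions by $O_\prec(n^{-1/3}V_0)$. By the min–max formula for isotonic regression, the fitted values change by a factor $1+O_\prec(n^{-1/3})$. Thus $\mathcal B-\mathcal B^\circ\prec n^{-4/3}$ outside that event.

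Combine these bounds with (11), Lemma S4 and Lemma S3(ii). ∎

### S6 The local term

Let $W$ be a standard two-sided Brownian motion. Let $c_1>0$ be the mean height of $W(u)+u^2/2$ above its convex minorant at zero. Let $c_2>0$ be the mean of $-W$ at the minimizer of this process. Put $\kappa(z)=\mathbb E_1\{\mu\tilde X(Y)\mid Z=z\}$ and
$$B=\int_0^1(w/g_0')^{1/3}(c_2\kappa g_0'-c_1h')\,dz.$$
Write $\mathbb E^Z$ for expectation given $Z_1,\dots,Z_n$.

**Lemma S6.** *For every small $\epsilon>0$, w.o.p. $\Xi=\xi_0+\sum_{j=1}^{\lceil n^{1/3}\rceil}\xi_j$, where:*

*(i) $\xi_0$ is a function of the $Z_i$, and $|\xi_0-Bn^{-2/3}|\le n^{-1+C\epsilon}$;*

*(ii) for $j\ge1$, $\mathbb E^Z\xi_j=0$ and $|\xi_j|\le n^{-1+C\epsilon}$, and given the $Z_i$, $\xi_j$ depends only on the $O(n^{2/3+\epsilon})$ observations with $|Z_i-jn^{-1/3}|\le Cn^{-1/3+\epsilon}$;*

*(iii) $|\mathbb E^Z(\mathbb P_n\ell^\star\sum_j\xi_j)|\le n^{-5/3+C\epsilon}$.*

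*Proof.* Localization followed by strong approximation is the method of Durot and Tocquet (2003) and Durot (2007). We suppress factors $n^{C\epsilon}$. We condition on $Z_i$'s for which the preceding bounds hold with overwhelming conditional probability. For the exceptional designs, set $\xi_0=Bn^{-2/3}$ and $\xi_j=0$.

*Step 1: localization.* Take $V=V_0$ in $C_y$, and let $s_y$ be its leftmost minimizer among the $Z_i$ and $1$. Put $\mathbb A(s)=\mathbb P_nA\rho_0^{-1}1(Z<s)$ and
$$F^\circ(z)=\mathbb P_n(\Delta-V_0\rho^\circ)1(Z<z)=\min_y\max_s\{C_y(z)-C_y(s)\}.$$
Summation by parts and the layer-cake formula give
$$\Xi=-\int_0^1F^\circ h'\,dz+\int_0^\infty\{\mathbb A(s_y)-\mathbb A(z_y)\}\,dy.$$
Levels outside $[1/L,L]$ contribute $O_\prec(1/n)$, as in S2. For the other levels outside the range of $\rho_0$, Lemma S3(i) and (2) bound the integrand by $O_\prec[\min\{1,1/(nd_y)\}]$. These also contribute $O_\prec(1/n)$. What remains is $\int_0^1\xi(z)\,dz$, where
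$$\xi(z)=-h'(z)F^\circ(z)+\rho_0'(z)\{\mathbb A(s_{\rho_0(z)})-\mathbb A(z)\}\prec n^{-2/3}.$$

By Lemma S3(i), w.o.p. $\xi(z)$ is unchanged if computed from the $N=\lceil n^{2/3+\epsilon}\rceil$ nearest observations on each side of $z$. The terms set aside are similarly local to the endpoints. Integrate these local versions over cells of length $n^{-1/3}$, and add the endpoint terms to the end cells. Truncate at $n^{-1+\epsilon}$ and centre, collecting the means in $\xi_0$. This gives (ii).

The cells within $Cn^{-1/3+\epsilon}$ of an endpoint contribute $O_\prec(1/n)$ to (i). They contribute $O_\prec(n^{-5/3})$ to (iii), since only nearby scores are correlated with them. We may now fix an interior $z$.

*Step 2: coupling.* Consider the vectors $(M_i,A_i/\rho_0(Z_i),\ell_i^\star)$ in the window. Add independent random signs to their last two coordinates. This changes neither $\mathbb E^Z\xi(z)$ nor $\mathbb E^Z\{\xi(z)\mathbb P_n\ell^\star\}$. It makes their conditional covariance $\Sigma(Z_i)$, which is Lipschitz in $Z_i$, uniformly positive definite.

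We use the theorem of Zaitsev (1998). Independent, centred, uniformly bounded vectors with identity covariance can be coupled with standard normal vectors so that the largest difference $\Gamma$ between their first $N\ge2$ partial sums satisfies $\mathbb Ee^{c\Gamma}\le N^C$.

Apply it to the standardized vectors on each side of $z$. Replacing $\Sigma(Z_i)^{1/2}$ with $\Sigma(z)^{1/2}$ changes the partial sums by $O_\prec(n^{-1/3}N^{1/2})=O_\prec(1)$. Give the $l$th observation from $z$ the time $u=l/\{nf_Z(z)\}$. The signed partial sums, divided by $n$, are then within $O_\prec(1/n)$ of a two-sided Brownian motion $(W_1,W_2,W_3)(u)$ with covariance $f_Z(z)\Sigma(z)/n$.

We have $Z_l-z=u+O_\prec(n^{-2/3})$. For $y=\rho_0(z)(1+v)$ with $v\prec n^{-1/3}$, it follows that
$$\Delta_l-yV_{0l}=M_l+\{g_0'(z)u-v\}\mu_l+O_\prec(n^{-2/3}).$$
Replacing $\mu_l$ with $w(z)/f_Z(z)$ changes the partial sums by $O_\prec(1)$. Hence the increments of $C_y$ from $z$ equal
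$$\mathcal K(u)-w(z)vu+O_\prec(1/n),\qquad\mathcal K(u)=W_1(u)+\tfrac12w(z)g_0'(z)u^2.$$
In both the discrete and the Brownian min–max problems, the optimal $u$ and $v$ are $O_\prec(n^{-1/3})$. Thus $F^\circ(z)=G+O_\prec(1/n)$, where $G$ is the height of $\mathcal K$ above its convex minorant at zero. Also, the time corresponding to $s_{\rho_0(z)}$ minimizes $\mathcal K$ up to an error $\eta=n^{-1+C\epsilon}$.

*Step 3: near-minimizers.* Let $u^*$ minimize $\mathcal K$ on the window. Let $\varrho$ be the largest distance from $u^*$ to an $\eta$-minimizer. We claim that, for $\delta\ge1/n$,
$$\Pr(\varrho>2\delta)\prec\eta(n/\delta)^{1/2}.\tag{12}$$

Cut the window into cells of length $\delta$. Fix a cell, and let $\zeta$ be the standardized increment of $W_1$ over the next cell. Condition on the bridge in that next cell and on all increments outside it. Then $u^*$ lies in the fixed cell exactly when $\zeta$ exceeds some $\zeta_0\le\infty$. If there is also an $\eta$-minimizer beyond the next cell, then $\zeta\le\zeta_0+C\eta(n/\delta)^{1/2}$.

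The normal hazard rate is at most $1+\log n$ on $(-\infty,\log n]$. Apart from the negligible event $\zeta>\log n$, the joint event therefore has at most $C\eta(n/\delta)^{1/2}\log n$ times the probability that $u^*$ lies in the fixed cell. Sum over the cells and repeat on the left. This proves (12).

Integrating (12) gives $\mathbb E(\varrho/n)^{1/2}\prec1/n$. By the modulus of continuity of $W_2$,
$$\mathbb E^Z|\xi(z)-\xi^*|\prec1/n,\qquad\xi^*=-h'(z)G+\rho_0'(z)W_2(u^*).\tag{13}$$

*Step 4: reflection.* Scores outside the window are conditionally centred and independent of the local version of $\xi(z)$. Those inside contribute $\Psi+O_\prec(1/n)$ to $\mathbb P_n\ell^\star$, where
$$\Psi=W_3(u_N)-W_3(-u_N)\prec n^{-2/3},\qquad u_N=N/\{nf_Z(z)\}.$$
Replacing $u$ with $-u$ preserves the law of $(W_1,W_2,W_3)$. It leaves $\xi^*$ unchanged and reverses the sign of $\Psi$. So $\mathbb E(\xi^*\Psi)=0$. Together with (13), this proves (iii).

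For (i), the martingale property gives
$$\mathbb E\{M1(Y\ge t)\mid X,Z\}=-\Lambda_0(t)e^{R_0}\Pr(Y\ge t\mid X,Z).$$
Integrating against $e^{R_0}\tilde X\,d\Lambda_0$ yields $\mathbb E(MA\mid Z)=-\kappa\,\mathbb E(M^2\mid Z)$. Hence $\mathbb EW_2(u^*)=-\{\kappa(z)/\rho_0(z)\}\mathbb EW_1(u^*)$. By Brownian scaling,
$$\mathbb E\xi^*=n^{-2/3}(w/g_0')^{1/3}(c_2\kappa g_0'-c_1h')(z).$$
Now use (13) and integrate over $z$. ∎

### S7 Proofs of the theorems

**Proof of Theorem 1.** Put $\mathcal R=Ib-\mathbb P_n\ell^\star=\Xi+Q+\mathcal E$. The $\xi_j$ fall into $O(n^\epsilon)$ classes of conditionally independent variables. Hoeffding's inequality, (7) and Lemmas S5–S6 give
$$\mathbb E\mathcal R=Bn^{-2/3}+O_\prec(1/n),\qquad\mathcal R-\mathbb E\mathcal R\prec n^{-5/6}.\tag{14}$$
The covariances of $\mathbb P_n\ell^\star$ with $\Xi$, $Q$ and $\mathcal E$ are $O_\prec(n^{-5/3})$, $O(n^{-2})$ and $O_\prec(n^{-1/2}n^{-7/6})$, respectively. Therefore $\operatorname{Var}(Ib)=I/n+O_\prec(n^{-5/3})$. ∎

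**Proof of Theorem 2.** We use the Cramér–Rao inequality along a curve, in the manner of Hodges and Lehmann (1951). Let $X$ be uniform on $\{-1,1\}$, let $Z$ be independent and uniform, and let $C=\tau=1$. At $\beta=0$, take $g(z)=z$ and a small constant baseline hazard $\lambda_*$. Define $P_\beta$ by
$$\partial_\beta g=-h,\qquad\partial_\beta\log\lambda=-a,$$
where $(a,h)$ is computed under $P_\beta$, with $h(0)=0$.

The Neumann series for $(1-\mathcal T)^{-1}$ shows that $(h,a)\in C^2\times C$ depends smoothly on $(\beta,g,\log\lambda)\in\mathbb R\times C^2\times C$. By the Picard–Lindelöf theorem, a smooth solution exists near zero. It satisfies Assumptions 1–2, and its score at each $\beta$ is the efficient score.

We show that $\beta\mapsto B/I$ has a positive derivative at zero. There $a=h=\kappa=0$, so $g$ and $\lambda$ change only at second order. With $\mu=\lambda_*Ye^Z$,
$$\mathbb E_1(X\mid Y,Z)=\beta(1-\mu)+O(\beta^2).$$
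Let $\Pi\mu=a_1(Y)+h_1(Z)$ be the additive projection of $\mu$ under $\mathbb E_1$ at $\beta=0$. Both parts can be taken to be $O(\lambda_*)$. Differentiating at zero gives
$$\partial_\beta(a+h)=1-\Pi\mu,\qquad\partial_\beta\kappa=\mathbb E_1\{\mu(1-\mu+\Pi\mu)\mid Z\}.$$
Given $Z=z$ and $\Delta=1$, the density of $Y$ is $1+O(\lambda_*)$, with $z$-derivative $O(\lambda_*)$. Since $h_1=\mathbb E_1(\mu-a_1\mid Z)$, we obtain
$$\partial_\beta\kappa=\tfrac12\lambda_*e^z+O(\lambda_*^2),\qquad-\partial_\beta h'=\tfrac12\lambda_*e^z+O(\lambda_*^2).$$
Both are positive for small $\lambda_*$. So $(B/I)'\ge2c>0$ on some interval $[-\beta_1,\beta_1]$.

Put $b_n(\beta)=\mathbb E_\beta\hat\beta_n-\beta$. By (14), $n^{2/3}b_n\to B/I$ pointwise. By the mean value theorem, for all large $n$ any given subinterval contains a point with $b_n'>cn^{-2/3}$. At that point,
$$n\operatorname{Var}_\beta(\hat\beta_n)\ge(1+b_n')^2/I>\sigma^2(P_\beta)(1+2cn^{-2/3}).$$
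This proves the first claim. For each $n_0$, the set of $\beta$ at which $b_n'>cn^{-2/3}$ for some $n\ge n_0$ is open and dense. Baire's theorem gives $P^*$. ∎

**Proof of Theorem 4.** For one subsample, write $\sqrt m(\hat\beta_m-\mathbb E\hat\beta_m)=\mathcal S+\omega$, where $\mathcal S=\sqrt m\,\mathbb P_m\ell^\star/I$. By (14), $\omega\prec m^{-1/3}$. For a single split, $\check\sigma^2$ is the sample variance of $k$ independent copies of $\mathcal S+\omega$. Its mean is $\sigma_m^2$, and its variance is $v_1\sim2\sigma^4/k$.

Let $v_\infty$ be the variance of its conditional mean given the data. With $R$ splits,
$$\operatorname{Var}(\check\sigma^2)=v_1/R+(1-1/R)v_\infty.\tag{15}$$
By Theorem 1, it suffices to prove $v_\infty\prec n^{-1}+k^{-2}m^{-2/3}$.

The conditional mean is a U-statistic of degree $2m$, with kernel $\frac12(\mathcal S_1+\omega_1-\mathcal S_2-\omega_2)^2$. For any kernel $\chi$ of this degree, Hoeffding's decomposition bounds the variance of its U-statistic by
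$$(2/k)\|\chi^{(1)}\|_2^2+(2/k)^2\|\chi\|_2^2,\tag{16}$$
where $\chi^{(1)}$ is the projection of $\chi$ on sums of centred functions of single observations.

The part $\frac12(\mathcal S_1-\mathcal S_2)^2$ gives exactly the sample variance of the $\ell_i^\star/I$, which has variance $O(1/n)$. By (16), the part $\frac12(\omega_1-\omega_2)^2$ contributes $O_\prec(k^{-1}m^{-4/3})$. The cross terms have squared norm $O_\prec(m^{-2/3})$. Among them, $\mathcal S_1\omega_2$ and $\mathcal S_2\omega_1$ have zero projection. It remains to prove
$$\mathbb E(\mathcal S\,\omega\,\mathcal S_\psi)\prec m^{-1/2},\qquad\mathcal S_\psi=\sqrt m\,\mathbb P_m\psi,\tag{17}$$
uniformly over $P\psi=0$ and $P\psi^2=1$.

By (7) and Lemmas S5–S6, $I\omega=\sqrt m\sum_{j\ge1}\xi_j$ up to $L_2$ norm $O_\prec(m^{-1/2})$. Let $\mathcal S^j$ and $\mathcal S_\psi^j$ be the conditionally centred parts of $\mathcal S$ and $\mathcal S_\psi$ from the window of $\xi_j$. Conditional independence gives
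$$\mathbb E^Z(\xi_j\mathcal S\mathcal S_\psi)=\mathbb E^Z(\xi_j\mathcal S^j\mathcal S_\psi^j)+\mathbb E^Z(\xi_j\mathcal S)\,\mathbb E^Z\mathcal S_\psi.$$
Each observation lies in $O(m^\epsilon)$ windows. So $\sum_j\mathbb E(\mathcal S^j)^2$ and $\sum_j\mathbb E(\mathcal S_\psi^j)^2$ are $O(m^\epsilon)$. By Cauchy–Schwarz and the bound on $|\xi_j|$, the first terms sum to $O(m^{-1+C\epsilon})$ in expectation. By Lemma S6(iii), the second terms sum to $O(m^{-7/6+C\epsilon})$ in expectation. Multiplying by $\sqrt m$ proves (17). ∎

**Proof of Theorem 3.** We have $\hat\sigma^2=(1-1/k)\check\sigma^2$ and $n^{-1/2}\le\max(1/k,1/m)$. The upper bound therefore follows from Theorem 4.

By (15), $\operatorname{Var}(\hat\sigma^2)\ge c/(kR)$. The bias is $(\sigma_m^2-\sigma^2)-\sigma_m^2/k$. If $\tilde\alpha<2/5$, Theorem 1 shows that it is asymptotic to $-\sigma^2/k$. If $\tilde\alpha>2/5$, then $1/k=o(m^{-2/3})$. Since $m$ takes every large integer value, Theorem 2 then gives a bias of at least $cm^{-2/3}$ under $P^*$ for infinitely many $n$. If $\tilde\alpha=2/5\ge r$, the variance bound alone suffices.

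Finally, the first two entries of $q$ increase strictly in $\tilde\alpha$, and the third decreases strictly. The unique maximizer is the one stated, and the excepted case is itself a maximizer. ∎
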